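# A SHORT PROOF OF THE COMMUTATIVE DIAGRAM FOR DISCRETE AND CONTINUOUS NEUMANN BOUNDARY OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\Omega\subset\mathbb R^n$ be a bounded polyhedral Lipschitz domain whose boundary is split into two parts $\Gamma_1,\Gamma_2$ of positive measure. The heat flux on $\Gamma_2$ is chosen to minimize a quadratic cost. On $\Gamma_1$ one imposes either a Robin condition with coefficient $\alpha$, giving problem $(P_\alpha)$, or a Dirichlet condition, giving problem $(P)$. Tarzia (2014) proved that these problems and their linear finite element approximations $(P_{h\alpha})$ and $(P_h)$ form a commutative diagram under the limits $h\to0$ and $\alpha\to+\infty$.

We give a short proof of this theorem, for regular triangulations fitted to $\Gamma_1$. A $2\times2$ change of test functions turns the optimality system into one coercive variational equality. The limits in $h$ then follow from Céa's argument, and the limits in $\alpha$ from one energy inequality. Convergence, including that of the joint limit, needs no additional regularity. The error estimates of order $h^{r-1}$ hold for every positive weight of the control, provided that the continuous optimal state and adjoint state lie in $H^r(\Omega)$, $1<r\le2$.

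**Key Words:** Neumann boundary control, Optimality system, Coercivity, Finite elements, Robin-to-Dirichlet limit, Error estimates.

**Mathematics Subject Classification:** 49J20, 49K20, 49M25, 65N30.

## I. Introduction

Our aim is to simplify the proof of the main theorem of Tarzia [12].

Let $\Omega\subset\mathbb R^n$ be a bounded polyhedral Lipschitz domain. Its boundary $\Gamma$ is the disjoint union of two sets $\Gamma_1,\Gamma_2$ of positive measure. We put

$$H=L^2(\Omega),\quad Q=L^2(\Gamma_2),\quad V=H^1(\Omega),\quad V_0=\{v\in V:\ v|_{\Gamma_1}=0\},$$

$$a_\alpha(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx+\alpha\int_{\Gamma_1}uv\,d\gamma,\qquad \|v\|_\alpha^2=a_\alpha(v,v)\qquad(\alpha>0).\tag{1}$$

The trace operator $\gamma_0:V\to L^2(\Gamma)$ is bounded. Together with the Poincaré–Friedrichs inequality, this gives a constant $\lambda_1>0$ such that

$$\lambda_\alpha\|v\|_V^2\le\|v\|_\alpha^2\le(1+\alpha\|\gamma_0\|^2)\|v\|_V^2\quad\forall v\in V,\qquad\lambda_\alpha=\lambda_1\min(1,\alpha).\tag{2}$$

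Let $V_h$ be the space of continuous piecewise affine functions on a triangulation of mesh size $h$, and let $V_{0h}=V_h\cap V_0$. The triangulations are shape regular and fitted to $\Gamma_1$, that is, $\Gamma_1$ is a union of faces up to a null set. We use these assumptions only through the existence of linear operators $\pi_h:V\to V_h$ with

$$\pi_h(V_0)\subset V_{0h},\qquad\|v-\pi_hv\|_V\le c_0h^{r-1}\|v\|_{H^r(\Omega)}\quad\forall v\in H^r(\Omega),\ 1\le r\le2,\tag{3}$$

where $c_0$ is independent of $h$. The Scott–Zhang operator [11] is an example, when the vertices on the faces of $\Gamma_1$ are averaged over such faces. The fractional cases follow by interpolation between $r=1$ and $r=2$. Both properties in (3) are also used in [12], with $r>1$. Since $\|v-\pi_hv\|_V\le c_0\|v-w\|_V+c_0h\|w\|_{H^2(\Omega)}$ for all $w$ in the dense subspace $H^2(\Omega)$, we have

$$\lim_{h\to0}\|v-\pi_hv\|_V=0\quad\forall v\in V.\tag{4}$$

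The data are an internal energy $g\in H$, a target $z_d\in H$, a constant temperature $b$ and a weight $M>0$. Given a closed subspace $X\subset V$, a number $\alpha>0$ and a flux $q\in Q$, the state and the adjoint state are the unique solutions of

$$u_q\in b+X:\qquad a_\alpha(u_q-b,v)=(g,v)_H-(q,v)_Q\quad\forall v\in X,\tag{5}$$

$$p_q\in X:\qquad a_\alpha(p_q,v)=(u_q-z_d,v)_H\quad\forall v\in X.\tag{6}$$

The optimal control problem is

$$\min_{q\in Q}J(q),\qquad J(q)=\frac12\|u_q-z_d\|_H^2+\frac M2\|q\|_Q^2.\tag{7}$$

Since $b\in V_h$ and $a_\alpha(b,v)=\alpha\int_{\Gamma_1}bv\,d\gamma$, the four problems of [12] are the following cases of (7). The last two do not depend on $\alpha$.

| Problem | $(P_\alpha)$ | $(P_{h\alpha})$ | $(P)$ | $(P_h)$ |
|---|---|---|---|---|
| Space $X$ | $V$ | $V_h$ | $V_0$ | $V_{0h}$ |
| Optimal triple $(q,u_q,p_q)$ | $S_\alpha$ | $S_{h\alpha}$ | $S$ | $S_h$ |

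Triples are measured in the norm $\|(q,u,p)\|=\|q\|_Q+\|u\|_V+\|p\|_V$.

**Theorem 1.** *Under the above assumptions, and for every $M>0$, each of the four problems has a unique optimal control. Moreover:*

*(i) The following diagram commutes. Each arrow denotes strong convergence in $Q\times V\times V$, with the other parameter fixed.*

$$\begin{array}{ccc}
S_{h\alpha}&\xrightarrow{\quad h\to0\quad}&S_\alpha\\[4pt]
{\scriptstyle\alpha\to+\infty}\Big\downarrow\qquad&&\qquad\Big\downarrow{\scriptstyle\alpha\to+\infty}\\[4pt]
S_h&\xrightarrow{\quad h\to0\quad}&S
\end{array}$$

*(ii) Let $1<r\le2$. If the optimal state and adjoint state of $(P)$, respectively of $(P_\alpha)$, belong to $H^r(\Omega)$, then*

$$\|S_h-S\|\le Ch^{r-1},\qquad\text{respectively}\qquad\|S_{h\alpha}-S_\alpha\|\le C_\alpha h^{r-1},\tag{8}$$

*with $C$ and $C_\alpha$ independent of $h$.*

*(iii) $S_{h\alpha}\to S$ as $(h,\alpha)\to(0,+\infty)$, with no relation imposed between $h$ and $\alpha$.*

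Parts (i) and (ii) contain the main result of [12]. There the limits $h\to0$ are proved under $H^r$ regularity, (8) requires $M$ to be large, and the arrow $S_\alpha\to S$ is quoted from Gariboldi and Tarzia [6]. Analogous diagrams, with the diagonal (iii), appear in [13] for distributed controls and in [2] for simultaneous controls. A hemivariational inequality without control is treated in [1].

The proofs in [2,12,13] begin with convergence for a fixed control. They then bound the three optimal variables, identify their weak limits through the cost functional, and upgrade each limit to a strong one. The rates come from a separate contraction argument. Here one algebraic computation, Lemma 3, lets us treat the control problem as a single coercive equation, and these stages are no longer needed.

The closest antecedent of that computation is due to Gaspoz, Kreuzer, Veeser and Wollner [7]. Working with Hinze's variational discretization [9], they eliminate the control and prove an inf-sup condition for the remaining system. Their quasi-best approximation result [7, Theorem 3.2] already yields the horizontal arrows and (8) for all $M>0$. Our test functions are a special case of their ansatz [7, (2.22a)], and we absorb the cross terms by Young's inequality as they do. They also observe coercivity when the control and observation operators are adjoint to each other [7, Remark 2.5], which is not the case here.

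What we add is the following observation. For the form $a_\alpha$, the ansatz can be taken to be a constant $2\times2$ matrix, the same for every space $X$ and every $\alpha\ge1$. This makes inf-sup theory unnecessary, and it also gives the vertical and diagonal arrows. Recovering coercivity through a bijection of the test space is known as T-coercivity [5]. The remaining arguments are classical: the optimality condition [10], Céa's lemma [3,4] and the energy estimate of the penalty method [8].

All these arguments are written out below. Besides (2) and (3), we use only the weak sequential compactness of closed balls in Hilbert spaces and the Lax–Milgram theorem [4]. The latter says that if $B$ is a bounded coercive bilinear form on a Hilbert space, symmetric or not, then every bounded linear functional equals $B(U,\cdot)$ for exactly one $U$.

Section II derives the coercive equality. Section III treats $h\to0$. Section IV treats $\alpha\to+\infty$ and completes the proof of Theorem 1.

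## II. The Optimality System as a Single Coercive Variational Equality

Fix a closed subspace $X\subset V$ and $\alpha>0$. We look for $U=(y,p)\in X^2$ such that

$$\begin{cases}a_\alpha(y,v)+\frac1M(p,v)_Q=(g,v)_H&\forall v\in X,\\[2pt] a_\alpha(p,w)-(y,w)_H=(b-z_d,w)_H&\forall w\in X.\end{cases}\tag{9}$$

**Lemma 2.** *If $(y,p)$ solves (9), then $q=\frac1Mp|_{\Gamma_2}$ is the unique solution of (7), and $u_q=b+y$, $p_q=p$.*

**Proof.** For this $q$, the equalities (9) are (5) and (6) with $u_q=b+y$ and $p_q=p$. Let $f\in Q$ and $d=u_{q+f}-u_q\in X$. By (6) and (5),

$$(u_q-z_d,d)_H=a_\alpha(p,d)=-(f,p)_Q=-M(f,q)_Q.$$

Hence the linear terms cancel in the expansion of $J(q+f)$, and

$$J(q+f)-J(q)=\frac12\|d\|_H^2+\frac M2\|f\|_Q^2.\tag{10}$$

This is positive for $f\ne0$. □

Set $\kappa=\lambda_\alpha^{-1}\max(1,\|\gamma_0\|^2/M)$. This number is the same for all $\alpha\ge1$, and (2) gives

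$$\|v\|_H^2\le\kappa\|v\|_\alpha^2,\qquad\frac1M\|v\|_Q^2\le\kappa\|v\|_\alpha^2\qquad\forall v\in V.\tag{11}$$

We test the first line of (9) with $v+\kappa w$, test the second with $w-\kappa v$, and add. With $\Phi=(v,w)$, the result is

$$U\in X^2:\qquad B_\alpha(U,\Phi)=L_\alpha(\Phi)\quad\forall\Phi\in X^2,\tag{12}$$

where $B_\alpha$ and $L_\alpha$ are defined for all $U,\Phi\in V^2$ by

$$\begin{aligned}B_\alpha(U,\Phi)&=a_\alpha(y,v+\kappa w)+\tfrac1M(p,v+\kappa w)_Q+a_\alpha(p,w-\kappa v)-(y,w-\kappa v)_H,\\ L_\alpha(\Phi)&=(g,v+\kappa w)_H+(b-z_d,w-\kappa v)_H.\end{aligned}$$

The map $(v,w)\mapsto(v+\kappa w,w-\kappa v)$ has determinant $1+\kappa^2$, so it is a bijection of $X^2$. Thus (12) is equivalent to (9). For pairs we write $\|U\|_\alpha^2=\|y\|_\alpha^2+\|p\|_\alpha^2$, and we define $\|U\|_V$ likewise.

**Lemma 3.** *For all $U,\Phi\in V^2$,*

$$B_\alpha(U,U)\ge\frac34\|U\|_\alpha^2,\qquad|B_\alpha(U,\Phi)|\le(1+\kappa)^2\|U\|_\alpha\|\Phi\|_\alpha.\tag{13}$$

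*Consequently (9) has a unique solution.*

**Proof.** In $B_\alpha(U,U)$ the terms $\pm\kappa a_\alpha(y,p)$ cancel. By the Cauchy–Schwarz inequality, the bound $\kappa s^2-st\ge-t^2/(4\kappa)$ and (11),

$$\begin{aligned}B_\alpha(U,U)&=\|U\|_\alpha^2+\Big[\kappa\|y\|_H^2-(y,p)_H\Big]+\frac1M\Big[\kappa\|p\|_Q^2+(p,y)_Q\Big]\\&\ge\|U\|_\alpha^2-\frac1{4\kappa}\Big(\|p\|_H^2+\frac1M\|y\|_Q^2\Big)\ \ge\ \frac34\|U\|_\alpha^2.\end{aligned}$$

The pair $\Psi=(v+\kappa w,w-\kappa v)$ satisfies $\|\Psi\|_\alpha=\sqrt{1+\kappa^2}\,\|\Phi\|_\alpha$. The two $a_\alpha$ terms of $B_\alpha(U,\Phi)$ are together bounded by $\|U\|_\alpha\|\Psi\|_\alpha$. By (11), the other two are together bounded by $\kappa\|U\|_\alpha\|\Psi\|_\alpha$. This proves (13), and the Lax–Milgram theorem applies to (12). □

We denote the solution by $U(X,\alpha)$. When $X\subset V_0$, the system (9) does not involve $\alpha$, and we also write $U(X)$.

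## III. Convergence of the Problems $(P_{h\alpha})$ and $(P_h)$ when $h\to0$

We apply $\pi_h$ to pairs componentwise.

**Theorem 4.** *Let $\alpha>0$ and let $X=V$ or $X=V_0$. Then $U=U(X,\alpha)$ and $U_h=U(X\cap V_h,\alpha)$ satisfy*

$$\|U-U_h\|_\alpha\le\frac43(1+\kappa)^2\|U-\pi_hU\|_\alpha.\tag{14}$$

**Proof.** Let $E=U-U_h$. By (12), $B_\alpha(E,\cdot)$ vanishes on $(X\cap V_h)^2$, and by (3) this space contains $\pi_hU-U_h$. Therefore

$$\frac34\|E\|_\alpha^2\le B_\alpha(E,E)=B_\alpha(E,U-\pi_hU)\le(1+\kappa)^2\|E\|_\alpha\|U-\pi_hU\|_\alpha.\qquad\square$$

## IV. Convergence of the Problems $(P_{h\alpha})$ and $(P_\alpha)$ when $\alpha\to+\infty$

For $\alpha\ge1$ the number $\kappa$ is fixed, so $\alpha$ enters (12) only through the integrals over $\Gamma_1$. Hence

$$L_\alpha=L_1,\qquad B_\alpha(Z,\cdot)=B_1(Z,\cdot)\quad\forall Z\in V_0^2,\ \forall\alpha\ge1.\tag{15}$$

**Theorem 5.** *The following limits hold strongly in $V^2$.*

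*(i) $U(X,\alpha)\to U(X\cap V_0)$ as $\alpha\to+\infty$, for every closed subspace $X\subset V$.*

*(ii) $U(V_h,\alpha)\to U(V_0)$ as $(h,\alpha)\to(0,+\infty)$.*

**Proof.** (i) Let $U=U(X\cap V_0)$ and $\rho=L_1-B_1(U,\cdot)$. The functional $\rho$ is bounded on $V^2$, does not depend on $\alpha$, and vanishes on $(X\cap V_0)^2$. For $\alpha\ge1$ put $E_\alpha=U(X,\alpha)-U\in X^2$. By (13), (12) and (15),

$$\frac34\|E_\alpha\|_\alpha^2\le B_\alpha(E_\alpha,E_\alpha)=\rho(E_\alpha).\tag{16}$$

Since $\lambda_1\|E_\alpha\|_V^2\le\|E_\alpha\|_\alpha^2$, it suffices to show that $\rho(E_\alpha)\to0$.

The right side of (16) is at most $\lambda_1^{-1/2}\|\rho\|\,\|E_\alpha\|_\alpha$, so $\|E_\alpha\|_\alpha$ is bounded. Thus $E_\alpha$ is bounded in $V^2$, and by (1) its trace is $O(\alpha^{-1/2})$ in $L^2(\Gamma_1)^2$. Every sequence $\alpha_k\to+\infty$ therefore has a subsequence along which $E_{\alpha_k}$ converges weakly in $X^2$. The trace operator is weakly continuous, so the limit lies in $(X\cap V_0)^2$, where $\rho$ vanishes. Hence $\rho(E_\alpha)\to0$.

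(ii) Take $U$ and $\rho$ as in (i) with $X=V$, and put $E_{h\alpha}=U(V_h,\alpha)-\pi_hU\in V_h^2$. Since $\pi_hU\in V_0^2$, the same three relations give

$$\frac34\|E_{h\alpha}\|_\alpha^2\le L_1(E_{h\alpha})-B_1(\pi_hU,E_{h\alpha})=\rho(E_{h\alpha})+B_1(U-\pi_hU,E_{h\alpha}).$$

By (3) with $r=1$, the right side is at most $C\|E_{h\alpha}\|_V$, with $C$ independent of $h$ and $\alpha\ge1$. So $\|E_{h\alpha}\|_\alpha$ is bounded. As in (i), along any sequence $(h_k,\alpha_k)\to(0,+\infty)$ all weak cluster points lie in $V_0^2$, and hence $\rho(E_{h\alpha})\to0$. The last term tends to zero by (4). Thus $E_{h\alpha}\to0$ in $V^2$, and (4) gives the claim. □

**Proof of Theorem 1.** By Lemmas 2 and 3, each of the four problems has a unique optimal triple, namely $\big(\frac1Mp|_{\Gamma_2},\,b+y,\,p\big)$ with $(y,p)=U(X,\alpha)$. So any two optimal triples $S',S''$ and their pairs $U',U''$ satisfy

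$$\|S'-S''\|\le\Big(2+\frac{\|\gamma_0\|}M\Big)\|U'-U''\|_V,$$

and it is enough to consider the pairs.

For fixed $\alpha$, the norm in (14) is equivalent to that of $V^2$ by (2). For $(P)$ and $(P_h)$ we take $\alpha=1$. The horizontal arrows then follow from (14) and (4), and the estimates (8) from (14) and (3). The vertical arrows are Theorem 5(i) with $X=V_h$ and $X=V$. Part (iii) is Theorem 5(ii). □

**Remark 1.** The fixed point characterization in [12] holds for every $M>0$. Indeed, Lemmas 2 and 3 show that the optimal control is a fixed point of $q\mapsto\frac1Mp_q|_{\Gamma_2}$. Conversely, if $q$ is a fixed point, then $(u_q-b,p_q)$ solves (9), so $q$ is the optimal control.

**Remark 2.** The cost estimates of [12, Lemma 17] also follow. Let $J,J_h$ be the costs of $(P),(P_h)$, let $q,q_h$ be their optimal controls, and assume the regularity in Theorem 1(ii) and $h\le1$. In (10) we have $\|d\|_H\le\lambda_\alpha^{-1}\|\gamma_0\|\,\|f\|_Q$, by (5) and (2). Thus (8) gives

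$$0\le J(q_h)-J(q)\le Ch^{2(r-1)},\qquad0\le J_h(q)-J_h(q_h)\le Ch^{2(r-1)}.$$

By (7) and (8), $|J_h(q_h)-J(q)|\le Ch^{r-1}$, and hence also $|J_h(q)-J(q)|\le Ch^{r-1}$. The same holds for $(P_\alpha)$ and $(P_{h\alpha})$, with constants that may depend on $\alpha$.

## Conclusions

The problems $(P_{h\alpha})$, $(P_\alpha)$, $(P_h)$ and $(P)$ reduce to the coercive variational equality (12), posed on four subspaces of $V\times V$. The whole diagram then rests on the inequalities (14) and (16). On regular triangulations fitted to $\Gamma_1$, this gives the four limits and the joint limit for every $M>0$. It also gives the rate $h^{r-1}$, for $(P)$ and for each fixed $\alpha>0$, when the continuous optimal state and adjoint state belong to $H^r(\Omega)$, $1<r\le2$.
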